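# Maximum Charge-Balanced Spike Delay and the Silencing Threshold of Type I Neurons near Firing Onset

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SNIPER phase model, a bounded charge-balanced stimulus can delay a spike only by a finite time. We ask whether this limit holds for the neurons that the model represents. We consider a smooth state-space model of any dimension, biased by a current $\varepsilon$ above a nondegenerate saddle-node bifurcation on an invariant circle. For stimuli of amplitude at most $M$, we prove that the supremum $T_{\max}$ of charge-balanced inter-spike times satisfies
$$\frac{\pi\sqrt{(\varepsilon+M)/a}}{T_{\max}}=(\varepsilon-\kappa M^2)_+ +o(\varepsilon+M^2)$$
as $M\to0$, uniformly in $0<\varepsilon\le M$. Here $a$ is the normal form coefficient, and $\kappa\ge0$ is a rectification constant that the phase model does not determine. If $\kappa>0$, weak zero-mean stimuli can stop the spiking altogether, with asymptotically sharp threshold amplitude $\sqrt{\varepsilon/\kappa}$. For two-dimensional models, the sign of one second derivative decides whether $\kappa>0$. In that case we compute $\kappa$ and prove that a symmetric square wave attains it. We apply the criterion analytically to the Morris–Lecar model and numerically to the Rose–Hindmarsh model, and find that they fall on opposite sides.

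## 1. Introduction

Electrical stimuli applied to neural tissue should be weak and carry no net charge, since accumulated charge damages both tissue and electrodes [1]. It is therefore useful to know how far such stimuli can move a spike. Nabi and Moehlis [2] studied this problem for phase models with small bounded inputs. Dasanayake and Li [3] allowed an arbitrary amplitude bound and found that the longest delay may require a singular control. For the SNIPER phase model, which is the canonical description of a Type I neuron near firing onset [4, 5], their control drives the neuron to the peak of its phase response curve, holds it there with a constant negative current, and then drives it to the spike. Charge balance limits the length of the hold, so the delay is finite at every amplitude.

A control designed on a phase model is usually validated by applying it to the state-space model, as is done in [3] for the Hodgkin–Huxley equations. This tests whether the predicted time can be achieved. It does not test whether the predicted time is a limit. The difference matters for the SNIPER hold, which keeps the neuron near one state for a long time, so that small neglected effects can accumulate.

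Several lines of work go beyond phase models. Phase-amplitude reductions improve control design for stronger inputs [6, 7], and numerical solutions of full-state problems reveal strategies that leave the limit cycle [8]. Averaging shows that high-frequency stimulation can suppress spiking, in a limit where the amplitude grows with the frequency [9, 10]. This is an instance of vibrational control [11]. Charge-balanced linear feedback has also been used to suppress Hodgkin–Huxley spiking [12]. Finally, the $\pi$-test of periodic control [13] detects whether a small oscillation improves on a steady state. The spectrum $R$ used below is the $\pi$-test of the saddle-node, and our trapping argument is a form of averaging. To our knowledge, earlier work gives neither the maximum charge-balanced delay of a general Type I state-space model nor a silencing threshold that is sharp over all waveforms.

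In this paper, we determine both quantities asymptotically near firing onset, for weak stimuli in the range where the singular control is admissible. The upper bounds hold for all measurable controls. The matching controls keep the two bang arcs of [3], but may replace the constant hold by an oscillation. For planar models we find the best oscillation exactly.

Section 2 formulates the problem and derives the delay law and the threshold. Section 3 gives examples, and Section 4 discusses the consequences for validating phase models. Two proofs are deferred to the appendices.

## 2. Charge-Balanced Maximum-Time Control for State-Space Models of Type I Neurons

Consider the system
$$\dot X=F(X)+(\varepsilon+u(t))\,b,\qquad X\in\mathbb R^n,\tag{1}$$
where $F$ is smooth, $b$ is the constant direction in which current enters, $\varepsilon>0$ is the bias above firing onset, and $u$ is the stimulus. We assume the usual conditions for a saddle-node on an invariant circle.

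**(H1)** $F(0)=0$, and $A=DF(0)$ has a simple eigenvalue $0$, while its other eigenvalues have negative real part. Its left and right null vectors can be normalized by $\ell b=\ell e=1$. The quadratic form $q(X)=\frac12\ell D^2F(0)(X,X)$ satisfies $a:=q(e)>0$.

**(H2)** The equation $\dot X=F(X)$ has a nonconstant solution $\Gamma$ with $\Gamma(t)\to0$ and $\Gamma(t)/|\Gamma(t)|\to\mp e/|e|$ as $t\to\pm\infty$.

A *spike* is a crossing of a fixed, sufficiently small disc $\Sigma$ transverse to $\Gamma$ at $\Gamma(0)$. Given $X(0)\in\Sigma$, let $T(u)\le\infty$ be the time of the next spike. Our problem is to find
$$T_{\max}=\sup\Big\{T(u):\ |u|\le M,\quad T(u)<\infty,\quad \int_0^{T(u)}u\,dt=0\Big\}.$$
Throughout, we write
$$\mu=\varepsilon+M,\qquad Q=\pi\sqrt{\mu/a}.$$

The normal form of (1) is $\dot x=ax^2+\varepsilon+u$. The substitution $x=-\sqrt{\varepsilon/a}\cot(\theta/2)$ turns it into the SNIPER model
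$$\dot\theta=\omega+z_d(1-\cos\theta)u,\qquad \omega=2\sqrt{a\varepsilon},\qquad z_d=\sqrt{a/\varepsilon}.$$
The singular control of [3] is $u=-\varepsilon$, so it is admissible when $M\ge\varepsilon$. Evaluating the integrals in [3, Section 3.1.2] gives the maximum time in this range:
$$T_{\rm ph}=\frac{2\pi}{\omega}\sqrt{1+\frac{2z_dM}{\omega}}=\frac Q\varepsilon .\tag{2}$$

### 2.1. The Maximum Delay and the Silencing Threshold

Extend $q$ to complex vectors by $q(U+iV)=q(U)+q(V)$, and define the *rectification spectrum*
$$R(\nu)=q\big((i\nu-A)^{-1}b\big),\qquad \nu\ne0 .$$
This function is even. The product $\nu^2R(\nu)$ tends to $a$ as $\nu\to0$, and to $g:=q(b)$ as $\nu\to\infty$.

Let $\mathcal V$ be the set of measurable periodic functions $v$, of any period, with zero mean and $|v|\le1$. For $v\in\mathcal V$ of period $P$, let $\xi_v$ be the zero-mean periodic solution of
$$\dot\xi=A\xi+vb.\tag{3}$$
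Writing $\langle\cdot\rangle$ for the mean over a period and $\hat v_j$ for the Fourier coefficients, we set
$$k(v)=-\langle q(\xi_v)\rangle=-\sum_{j\ne0}R(2\pi j/P)\,|\hat v_j|^2,\qquad \kappa=\sup_{v\in\mathcal V}k(v).$$
Parseval's identity and the choice $v=\cos\nu t$ give
$$\tfrac12R_*\le\kappa\le R_*,\qquad R_*=\sup_{\nu>0}\big(-R(\nu)\big)\in[0,\infty).\tag{4}$$
Thus $\kappa>0$ exactly when $R$ takes a negative value. The normal form has $R=a/\nu^2$ and $\kappa=0$.

**Theorem 1 (Maximum delay).** *Assume (H1) and (H2). As $M\to0$, uniformly in $0<\varepsilon\le M$ and $X(0)\in\Sigma$,*
$$\frac{Q}{T_{\max}}=(\varepsilon-\kappa M^2)_+ +o(\varepsilon+M^2),\tag{5}$$
*where $Q/\infty=0$. If $\inf_{\nu>0}\nu^2R(\nu)>0$, then $T_{\max}/T_{\rm ph}\to1$ uniformly in the same range.*

**Theorem 2 (Silencing threshold).** *Assume (H1), (H2) and $\kappa>0$, and fix $\delta\in(0,1)$. There are $M_0>0$ and $v\in\mathcal V$ such that the following hold for $0<\varepsilon\le M\le M_0$ and $X(0)\in\Sigma$.*

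*(i) If $\varepsilon\le(1-\delta)\kappa M^2$, then $T_{\max}=\infty$. Moreover, under the open-loop stimulus $u=Mv$, or any time shift of it, the neuron never spikes again.*

*(ii) If $\varepsilon\ge(1+\delta)\kappa M^2$, then $T_{\max}<\infty$. Moreover, for every stimulus with $|u|\le M$ and $t^{-1}\int_0^tu\to0$, the number $N(t)$ of spikes in $(0,t]$ satisfies $\liminf_{t\to\infty} N(t)/t>0$.*

### 2.2. Derivation of the Upper Bound

Put $w=\varepsilon+u$, so that $|w|\le\mu$. Charge balance then reads $\int_0^Tw\,dt=\varepsilon T$. We bound this integral separately away from the saddle-node and near it. Constants $C$, and all error terms as $\mu\to0$, are uniform in $\varepsilon$, the control and the initial state.

Write $X=xe+y$, with $x=\ell X$ and stable component $y\in\ker\ell$. Choose an inner product such that $|X|^2=x^2+|y|^2$ and $y\cdot Ay\le-2\gamma|y|^2$ for some $\gamma>0$. Let $f=\ell F=q+O(|X|^3)$. Near the origin,
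$$\dot x=w+f(X),\qquad \frac{d}{dt}|y|\le-\gamma|y|+C_0(x^2+|w|).\tag{6}$$
With $K=4C_0/\gamma$ and a small fixed $r_0>0$, define
$$\mathcal P=\{|x|\le r_0,\ |y|\le K(x^2+\mu)\},\qquad d=\mu^{3/4},\qquad \rho=2\sqrt{\mu/a}.$$
In $\mathcal P$, Taylor's theorem gives $|f-ax^2|\le C(|x|^3+\mu|x|+\mu^2)$. For small $r_0$ and $\mu$, it follows that in $\mathcal P$ we have $|\dot x|\le C(x^2+\mu)$ and
$$f\ge-C\mu^2,\qquad f\ge0\quad\text{if }|x|\ge C\mu,\tag{7}$$
$$|f-ax^2|\le C(|x|+\mu^{1/4})x^2\le ax^2/2\quad\text{if }|x|\ge d,\tag{8}$$
$$\dot x\ge ax^2/4\quad\text{if }|x|\ge\rho.\tag{9}$$

The next lemma, proved in Appendix A, describes the rest of the cycle.

**Lemma 1.** *There are $t_0,r_1>0$ such that the following holds for small $\mu$ and all $|w|\le\mu$. A trajectory from $\Sigma$ is in $\mathcal P$ at time $t_0$, with $x\le-r_1$. It stays in $\mathcal P$ until $x=r_0$, if that ever happens, and does not spike before then. After $x=r_0$, it crosses the interior of $\Sigma$ transversally within a bounded time.*

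Suppose that $T<\infty$. During this passage through $\mathcal P$, let $t_1$ be the first time at which $x=-d$, and $t_2$ the last time at which $x=d$. By (9), $|x|\le\rho$ on $[t_1,t_2]$.

**Lemma 2.** *Each of $\int_0^{t_1}w\,dt$ and $\int_{t_2}^Tw\,dt$ is at most $(\frac12+o(1))Q$. It equals $(\frac12+o(1))Q$ if $w\equiv\mu$ on the interval.*

*Proof.* Fix $0<a_-<a<a_+$. By (8), there is $r\in(0,r_1)$ such that $a_-x^2\le f\le a_+x^2$ for $d\le|x|\le r$ and small $\mu$. By Lemma 1 and (9), each of the two intervals consists of a part of bounded length, which contributes $O(\mu)$, and a part in $\mathcal P$ on which $d\le|x|\le r$.

On the latter part, the function $G(x)=\sqrt{\mu/a_-}\arctan(x\sqrt{a_-/\mu})$ satisfies
$$\frac{d}{dt}G(x)-w\ \ge\ \frac{\mu(a_-x^2+w)}{\mu+a_-x^2}-w=\frac{a_-x^2(\mu-w)}{\mu+a_-x^2}\ \ge0 .$$
Since $x$ has one sign there, this part contributes at most $\frac\pi2\sqrt{\mu/a_-}$. If $w\equiv\mu$, it contributes at least
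$$\int_d^r\frac{\mu\,dx}{a_+x^2+\mu}=\Big(\frac\pi2-o(1)\Big)\sqrt{\mu/a_+}.$$
Now let $a_\pm\to a$. ∎

Near the saddle-node, we compare the trajectory with solutions of the linear system (3).

**Lemma 3.** *Let $\xi$ solve (3) on $[0,L]$ for a measurable $|v|\le1$, and let the stable component of $\xi(0)$ have norm at most $C_1$. Then*
$$-\int_0^Lq(\xi)\,dt\le\kappa L+C,$$
*where $C$ depends only on $C_1$ and the model.*

*Proof.* The stable component stays bounded, independently of $L$. Hence there is $K_1$ such that $q(\xi)\ge0$ whenever $|\ell\xi|\ge K_1$. We may discard initial and final segments on which $|\ell\xi|>K_1$, and so assume that $|\ell\xi|\le K_1$ at both ends.

Since $\frac d{dt}\ell\xi=v$, appending a segment of length at most $2K_1$ with $v=\pm1$ makes the integral of $v$ zero. The solution is bounded on this segment. Extend $v$ periodically, with period $P\le L+2K_1$, and choose $c$ so that $\tilde\xi=\xi_v+ce$ satisfies $\ell\tilde\xi=\ell\xi$. Then
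$$|\xi-\tilde\xi|\le Ce^{-\gamma t},\qquad |\xi|+|\tilde\xi|\le C(1+t),$$
so $\int_0^P|q(\xi)-q(\tilde\xi)|\,dt\le C$. Finally, $\langle q(\tilde\xi)\rangle=ac^2-k(v)\ge-\kappa$. ∎

**Lemma 4.** *Let $J$ be a finite time interval on which $X\in\mathcal P$ and $|x|\le\rho$. Then, uniformly in $J$,*
$$-\int_Jf\,dt\le(\kappa+o(1))\mu^2|J|+C\mu .\tag{10}$$
*If $\inf_{\nu>0}\nu^2R(\nu)>0$, then $-\int_Jf\,dt\le C\mu$.*

*Proof.* On $J$ we have $|y|\le C_1\mu$ and $|\dot x|\le C\mu$. Fix $L$, and divide $J$ into windows of length $L$ and one shorter remainder.

By (7), on each window either $f\ge0$ throughout, or $|X|\le C(1+L)\mu$ throughout. In the second case, $X/\mu$ is within $O_L(\mu)$ of the solution $\xi$ of (3) with $v=w/\mu$ and the same initial value. Hence $f/\mu^2=q(\xi)+O_L(\mu)$. Applying Lemma 3 to these windows and (7) to the remainder gives
$$-\int_Jf\,dt\le\big(\kappa+C/L+O_L(\mu)\big)\mu^2|J|+CL\mu^2 .$$
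Since $L$ is arbitrary, (10) follows.

Now suppose that $\nu^2R(\nu)\ge c_0>0$, and take $J=[0,S]$. The vector $\zeta=X-xb$ lies in $\ker\ell$ and obeys an equation that does not contain the control:
$$\dot\zeta=F(X)-f(X)b=A\zeta+xAb+O(|X|^2).$$
Extend $x$ by zero outside $J$. Let $\zeta_0$ solve $\dot\zeta_0=A\zeta_0+xAb$ with $\zeta_0=0$ for $t\le0$, and put $Y=xb+\zeta_0$. The Fourier transform of $Y$ is $i\nu(i\nu-A)^{-1}b\,\hat x(\nu)$. Plancherel's theorem therefore gives
$$\int_{\mathbb R}q(Y)\,dt\ge c_0\|x\|^2,$$
where $\|\cdot\|$ denotes the norm of $L^2(J)$.

We have $|X|\le C\sqrt\mu$ on $J$, and $A$ is stable on $\ker\ell$. It follows that
$$\int_S^\infty|q(Y)|\,dt\le C\mu,\qquad \|Y\|\le C\|x\|,\qquad \|X-Y\|\le C\sqrt\mu\,(1+\|X\|).$$
In particular, $\|X\|\le C(\|x\|+\sqrt\mu)$ for small $\mu$. Since also $|f(X)-q(X)|\le C\sqrt\mu\,|X|^2$, we obtain
$$\int_Jf\,dt\ge(c_0-C\sqrt\mu)\|x\|^2-C\sqrt\mu\,\|x\|-C\mu\ge-C'\mu .\qquad∎$$

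By (6), $\int_{t_1}^{t_2}w\,dt=2d-\int_{t_1}^{t_2}f\,dt$, and $d=o(Q)$. Lemmas 2 and 4 therefore show that every charge-balanced control satisfies
$$\varepsilon T\le(1+o(1))Q+(\kappa+o(1))\mu^2T .\tag{11}$$
Since $\mu^2=M^2+o(\varepsilon)$, this proves the inequality "$\ge$" in (5). If $\inf\nu^2R>0$, the last term of (11) is absent, and $T_{\max}\le(1+o(1))T_{\rm ph}$.

*Proof of Theorem 2(ii).* By Lemma 1 and (9), the times of the passage at which $|x|\le\rho$ form an interval, and the rest of $[0,T)$ has length $O(\mu^{-1/2})$. Thus (6) and (10) give, for any control and any finite $t\le T$,
$$\int_0^tw\le C\sqrt\mu+(\kappa+o(1))\mu^2t .$$
By assumption, $\varepsilon-(\kappa+o(1))\mu^2>0$ for small $M$, so $T_{\max}<\infty$. Summing over successive inter-spike intervals gives, for all $t>0$,
$$\varepsilon t+\int_0^tu\le C\sqrt\mu\,\big(N(t)+1\big)+(\kappa+o(1))\mu^2t .$$
Divide by $t$ and let $t\to\infty$. ∎

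### 2.3. Synthesis of Asymptotically Optimal Controls

There are two ways to hold the neuron near the saddle-node. In this subsection, constants may also depend on a fixed waveform $v$ and a fixed number $k'$, but not on time shifts of $v$.

**Lemma 5.** *The following hold for small $\mu$.*

*(Case I: constant hold.) Under $w\equiv0$, a trajectory that starts in $\mathcal P$ with $x=-d$ satisfies $-d\le x<0$ forever.*

*(Case II: oscillating hold.) Fix $v\in\mathcal V$ and $0<k'<k(v)$. Let $m\ge\mu/2$, $0\le c\le k'm^2$ and $m+c\le\mu$. Under $w=mv+c$, a trajectory that starts in $\mathcal P$ with $x\le-d$ satisfies $x<d$ forever.*

*Proof.* The trajectory can leave $\mathcal P$ only through $x=r_0$ (Appendix A).

In Case I, initially $|y|\le K(d^2+\mu)<-x$. Where $|y|=-x$ is small and positive, (6) gives
$$\frac d{dt}(|y|+x)\le-\gamma|y|+C|y|^2<0.$$
The origin is an equilibrium and is not reached in finite time. Hence $|y|<-x$ persists. Also $\dot x>0$ at $x=-d$, by (8).

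In Case II, let $P$ be the period of $v$, and set $z=x-m\ell\xi_v$. Then $\dot z=c+f(X)$, and initially $z\le-d+Cm<-m$. Suppose that $z$ first reaches $0$ at time $s$, and let $s'$ be the last earlier time at which $z=-m$.

On $[s',s]$ we have $|X|\le Cm$, and hence $|\dot z|\le Cm^2$. Therefore $s-s'\ge1/(Cm)$, and $z=O(m^2)$ on $[s-P,s]$. On $[s',s]$, the stable component $\tilde y$ of $X-m\xi_v$ satisfies $\dot{\tilde y}=A\tilde y+O(m^2)$. Since this interval is so long, $\tilde y=O(m^2)$ on $[s-P,s]$ as well.

Thus $X=m\xi_v+O(m^2)$ on $[s-P,s]$, and
$$z(s)-z(s-P)=P\big(c-k(v)m^2\big)+O(m^3)<0 .$$
This contradicts $z(s-P)<0=z(s)$. Hence $z<0$ forever, and $x\le Cm<d$. ∎

*Completion of the proof of Theorem 1.* Apply $u=M$ until the time $t_1$ at which $x=-d$, then hold for a time $\tau$, and then apply $u=M$ until the spike:
$$u(t)=\begin{cases}M,&0\le t<t_1,\\ m\,v(t)+c-\varepsilon,&t_1\le t<t_1+\tau,\\ M,&t_1+\tau\le t\le T=t_1+\tau+t_3.\end{cases}\tag{12}$$
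In Case I, take $m=c=0$. We use Case II only when $\kappa>0$ and $\varepsilon<M^{3/2}$, and then take $m=M-\varepsilon$ and $0\le c<\min(\varepsilon,k'm^2)$. In both cases $|u|\le M$, and Lemma 5 applies.

On the last arc, $\dot x\ge\mu/2$ in $\mathcal P$, by (7). By Lemma 1, $t_3$ is therefore a bounded continuous function of $\tau$. The net charge
$$M(t_1+t_3)-(\varepsilon-c)\tau+m\int_{t_1}^{t_1+\tau}v\,dt$$
is positive at $\tau=0$ and tends to $-\infty$, so it vanishes for some $\tau$. For this $\tau$, Lemma 2 and $c=O(\mu^2)$ give
$$(\varepsilon-c)T=(\mu-c)(t_1+t_3)+O(\mu)\ge(1-o(1))Q .\tag{13}$$

Case I yields $T_{\max}\ge(1-o(1))T_{\rm ph}$. This finishes the second assertion of the theorem. It also gives "$\le$" in (5) when $\kappa=0$, and when $\varepsilon\ge M^{3/2}$, since then $M^2=o(\varepsilon)$.

In the remaining range, use Case II and let $c$ increase to $\min(\varepsilon,k'm^2)$. Then
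$$Q/T_{\max}\le(1+o(1))\big(\varepsilon-k'(M-\varepsilon)^2\big)_+ .\tag{14}$$
Here $\varepsilon/M\to0$, and $k'$ can be chosen arbitrarily close to $\kappa$. This proves (5). ∎

*Proof of Theorem 2(i).* Choose $v$ and $k'$ with $k(v)>k'>(1-\delta)\kappa$. For small $M$, the right side of (14) is zero, so $T_{\max}=\infty$. For the open-loop statement, apply Case II of Lemma 5 from time $t_0$, with $m=M$ and $c=\varepsilon$. ∎

By the same argument and (4), a sinusoid of the best frequency silences the neuron with asymptotically at most $\sqrt2$ times the optimal amplitude.

### 2.4. Computation of the Optimal Hold for Planar Models

Let $n=2$, and let $-\lambda$ be the nonzero eigenvalue of $A$. Since $A(b-e)=-\lambda(b-e)$,
$$i\nu(i\nu-A)^{-1}b=\frac{\lambda e+i\nu b}{\lambda+i\nu},\qquad\text{and hence}\qquad \nu^2R(\nu)=\frac{a\lambda^2+g\nu^2}{\lambda^2+\nu^2}.\tag{15}$$

**Theorem 3.** *Assume (H1), (H2) and $n=2$. If $g\ge0$, then $\kappa=0$. If $g>0$, then also $T_{\max}/T_{\rm ph}\to1$ uniformly as in Theorem 1. If $g<0$, then*
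$$\kappa=\frac1{\lambda^2}\max_{s>0}\Big[(a-g)\Big(1-\frac{\tanh s}{s}\Big)-\frac{as^2}{3}\Big]>0 .\tag{16}$$
*The maximizer $s_*$ is unique, and the supremum defining $\kappa$ is attained by the symmetric square wave with values $\pm1$ and period $4s_*/\lambda$.*

The statements for $g\ge0$ follow from (4), (15) and Theorem 1. The rest is proved in Appendix B. The inequality $g\ge0$ is the generalized Legendre–Clebsch condition [14] for the constant hold in the full model.

## 3. Examples

### 3.1. Polynomial Models with the Same SNIPER Reduction

For $\zeta\in\mathbb C$ and a real parameter $\beta$, consider
$$\dot\zeta=\tfrac12\zeta(1-|\zeta|^2)+i\zeta(1-\operatorname{Re}\zeta)+(\varepsilon+u)\big(\beta+i(1+\beta)\big).\tag{17}$$
When $\varepsilon=u=0$, the unit circle is invariant, and its angle obeys $\dot\varphi=1-\cos\varphi$. This gives (H2). With $\zeta=1+X_1+iX_2$, we find
$$\ell=(-1,1),\qquad e=(0,1)^{\mathsf T},\qquad \lambda=1,\qquad q(X)=\tfrac12X_1^2+\tfrac12X_2^2-2X_1X_2 .$$
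Thus (H1) holds with $a=\frac12$, and the SNIPER model is the same for every $\beta$. However, $g=\frac12-\beta-\beta^2$. For $\beta=0$, the limit (2) is asymptotically exact. For $\beta=1$, the oscillation can be silenced, and (16) gives $\kappa\approx0.42$.

Theorem 3 does not extend to general dimension. Take $\beta=0$, adjoin the equations $\dot y_j=-jy_j+\varepsilon+u$ for $j=1,2$, and add $i\sigma(y_2^2-y_1^2)$ to the right side of (17). Both hypotheses still hold, $a=g=\frac12$, and
$$S(\nu):=\nu^2R(\nu)=\frac12-\frac{3\sigma\nu^2}{(\nu^2+1)(\nu^2+4)} .$$
Hence $\kappa>0$ exactly when $\sigma>\frac32$, although $g>0$.

For this model, a symmetric square wave of frequency $\nu$ has
$$k(v)=-\frac{8}{\pi^2\nu^2}\sum_{j=1,3,5,\dots}j^{-4}S(j\nu).$$
At $\sigma=\frac32$, the function $S$ is nonnegative, vanishes only at $\nu=\sqrt2$, and tends to $\frac12$ at both $0$ and $\infty$. The sum therefore has a positive infimum over $\nu$, and this persists for slightly larger $\sigma$. For such $\sigma$, a sinusoid has $k(v)>0$, while every symmetric square wave has $k(v)<0$.

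### 3.2. Morris–Lecar Model

After division by the capacitance, a conductance-based model with one gating variable has the form
$$\dot V=I+u+H(V,W),\qquad \dot W=\big(W_\infty(V)-W\big)/\tau_W(V).$$
Its steady-state current is $I_{ss}(V)=-H(V,W_\infty(V))$. The saddle-node lies at a local maximum $V_*$ of $I_{ss}$, and $\varepsilon=I-I_{ss}(V_*)$. At this point $\ell=(1,\tau_WH_W)$ and $e=(1,W_\infty')^{\mathsf T}/(\lambda\tau_W)$, and
$$\lambda=\frac1{\tau_W}+H_WW_\infty',\qquad a=-\frac{I_{ss}''}{2\lambda^2\tau_W^2},\qquad 2g=H_{VV}+H_W\Big(W_\infty''-2W_\infty'\frac{\tau_W'}{\tau_W}\Big).\tag{18}$$

In the Morris–Lecar model [15], $H=\phi(V)-\bar g_KW(V-E_K)$, where $\phi$ collects the other currents. The function $W_\infty$ is increasing, and $\tau_W$ is proportional to $1/\cosh((V-V_3)/2V_4)$. Then (18) becomes
$$g=-\tfrac12I_{ss}''+\bar g_KW_\infty'\Big[1+(V_*-E_K)\frac{\tau_W'}{\tau_W}\Big].$$
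Both terms are positive if $E_K\le V_*\le V_3$, that is, if firing begins between the potassium reversal and half-activation potentials. For every such parameter set satisfying (H1) and (H2), the maximum time (2) of Dasanayake and Li is asymptotically the true limit.

### 3.3. Rose–Hindmarsh Model

The neuron cited in [3] as an instance of the SNIPER model is that of Rose and Hindmarsh [16]. Following [5], we take
$$H=-120m_\infty^3\big[0.85-3(W-Bh_A)\big](V-55)-20W(V+72)-0.3(V+17),$$
$$W_\infty=n_\infty^4+Bh_A,\qquad h_A=\big(1+e^{0.069(V+53.3)}\big)^{-4},\qquad B=0.50085,$$
$$2\tau_W=1.24+\frac{2.678}{1+e^{(V+50)/16.027}}+\frac{0.52}{\alpha_n+\beta_n}.$$
Here $m_\infty=\alpha_m/(\alpha_m+\beta_m)$ and $n_\infty=\alpha_n/(\alpha_n+\beta_n)$, with
$$\alpha_m=\frac{0.1(V+29.7)}{1-e^{-(V+29.7)/10}},\qquad \beta_m=4e^{-(V+54.7)/18},$$
$$\alpha_n=\frac{0.01(V+45.7)}{1-e^{-(V+45.7)/10}},\qquad \beta_n=0.125e^{-(V+55.7)/80}.$$
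The units are mV, ms and $\mu$A cm$^{-2}$. This example is numerical: we take (H2) from the bifurcation reported in [5], and evaluate (18) at the saddle-node $V_*\approx-59.0$.

| $I_{ss}$ | $I_{ss}''$ | $H_W$ | $H_{VV}$ | $W_\infty'$ | $W_\infty''$ | $\tau_W$ | $\tau_W'$ |
|---|---|---|---|---|---|---|---|
| 4.945 | −0.10 | −261 | 0.039 | −0.00597 | 0.00070 | 2.93 | −0.030 |

These values give $\lambda\approx1.9$, $a\approx0.0016$ and $g\approx-0.056$. The sign of $g$ is opposite to that of the Morris–Lecar model. Formula (16) gives $\kappa\approx0.0096$, attained by a square wave of period about $7.9$ ms. At $I=5$, the leading-order threshold $\sqrt{\varepsilon/\kappa}$ is about $2.4\ \mu$A cm$^{-2}$. We have not bounded the error of this asymptotic value at that bias.

## 4. Validation of the Phase Model Limit

The bang-singular-bang control of [3] is Case I of (12), with its switching times adjusted to the full model. The hold ends with $-d\le x<0$, and the last arc crosses $[-d,d]$ in time $O(d/\mu)=o(Q/\mu)$. By Lemma 2, the inequality in (13) is then an asymptotic equality, and
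$$T=(1+o(1))\,T_{\rm ph}.$$
This holds in *every* model satisfying (H1) and (H2). Testing this control on the state-space model therefore confirms the phase model even for a neuron that can be silenced at the same amplitude.

Theorem 1 shows when $T_{\rm ph}$ is also the limit. If $M\to0$ with $\varepsilon\le M$ and $M^2/\varepsilon\to\chi<\infty$, then
$$T_{\rm ph}/T_{\max}\to(1-\kappa\chi)_+ .$$
The phase model is thus always correct for $\varepsilon\le M\ll\sqrt\varepsilon$. This includes $M\gg\varepsilon$, where the forcing term in the phase equation can far exceed the natural frequency. When $\kappa>0$, the phase model fails at amplitudes of order $\sqrt\varepsilon$. The silencing threshold is then asymptotic to
$$\sqrt{\varepsilon/\kappa}=\frac{\omega}{2\sqrt{a\kappa}},$$
which is proportional to the unforced firing rate.

## 5. Conclusion and Future Work

We determined the asymptotic maximum charge-balanced inter-spike time of a Type I state-space neuron near firing onset, for weak stimuli with $M\ge\varepsilon$. It is obtained from the SNIPER formula $Q/\varepsilon$ by subtracting a rectified current $\kappa M^2$ from the bias in the denominator. When $\kappa>0$, this gives a sharp threshold for silencing, and balancing the charge only in the long run does not lower it. In planar models, a square wave attains the threshold asymptotically.

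Our results concern the optimal value and do not identify an exact optimizer at fixed $\varepsilon$ and $M$. In the borderline case $\inf\nu^2R=0$, they do not determine $T_{\max}$ for $\varepsilon\ll M^2$. Finding the waveforms that attain $\kappa$ in higher dimensions, and the effect of noise on the oscillating hold, are natural next problems.

## Appendix A. The Passage along the Homoclinic Orbit

We use one standard fact [17]. Under (H1), the equation $\dot X=F(X)$ has a local centre manifold that is a graph over $x$ and contains every solution remaining in a sufficiently small neighbourhood of the origin for all $t\le0$. We take $\mathcal P$ inside such a neighbourhood and $\Sigma$ outside it, with $\overline\Sigma$ meeting $\Gamma$ only at $\Gamma(0)$.

*Proof of Lemma 1.* On the side boundary $|y|=K(x^2+\mu)$ of $\mathcal P$, (6) gives
$$\frac d{dt}\big[|y|-K(x^2+\mu)\big]\le(-3C_0+2KCr_0)(x^2+\mu)<0$$
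for small $r_0$. Together with (9), this shows that a trajectory can leave $\mathcal P$ only through $x=r_0$.

Along $\Gamma$, as $t\to+\infty$, we have $x<0$, $|y|=o(|x|)$ and $\dot x=O(x^2)$. Hence $h=|y|/x^2$ eventually satisfies $\dot h\le-\gamma h/2+C_0$, so $\limsup h\le K/2$. Choose $t_0>0$ such that $\Gamma(t_0)$ satisfies $-r_0<x<0$ and $|y|<Kx^2$. By Gronwall's inequality, if $\Sigma$ and $\mu$ are small, every forced trajectory from $\Sigma$ satisfies the same inequalities at time $t_0$, with $x\le-r_1$ for a fixed $r_1>0$. By transversality and closeness to $\Gamma$, it has not yet returned to $\Sigma$.

For very negative times, $\Gamma$ lies on the branch $x>0$ of the centre manifold, along which $\dot x>0$. The point of this branch with $x=r_0$ is therefore $\Gamma(t_*)$ for some $t_*<0$.

Now take any sequence of forced trajectories that exit $\mathcal P$, with $\mu\to0$, and shift time so that they exit at $t=0$. Since $|\dot x|\le C(x^2+\mu)$, the time they have spent in $\mathcal P$ tends to infinity. A subsequence converges locally uniformly to an unforced solution that stays near the origin for all $t\le0$ and has $x(0)=r_0$. This solution passes through $\Gamma(t_*)$ at $t=0$. Hence the exit points converge uniformly to $\Gamma(t_*)$, and continuous dependence along the arc $\Gamma([t_*,0])$ gives the last assertion. ∎

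## Appendix B. The Derivation of the Optimal Waveform for Planar Models

Let $g<0$. For $v\in\mathcal V$, let $z$ be the zero-mean periodic solution of $\ddot z+\lambda\dot z=v$. By (15),
$$k(v)=\big\langle|g|\dot z^2-a\lambda^2z^2\big\rangle .\tag{B.1}$$

**The best square wave.** Let $v$ be the symmetric square wave of period $4s/\lambda$. Then $p=\dot z+\lambda z$ is a zero-mean triangular wave, so
$$\langle\dot z^2\rangle+\lambda^2\langle z^2\rangle=\langle p^2\rangle=\frac{s^2}{3\lambda^2}.$$
While $v=1$, the velocity $\dot z$ rises from $-\lambda^{-1}\tanh s$ to $\lambda^{-1}\tanh s$. Hence
$$\lambda\langle\dot z^2\rangle=\langle v\dot z\rangle=\frac1\lambda\Big(1-\frac{\tanh s}{s}\Big).$$
Substituting into (B.1) shows that $\lambda^2k(v)$ is the bracket in (16).

The bracket equals $|g|s^2/3+O(s^4)$ near $s=0$ and tends to $-\infty$ as $s\to\infty$. It is strictly concave in $s^2$, because
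$$\frac{\tanh s}{s}=\sum_{j\ge0}\frac{2}{s^2+(j+\frac12)^2\pi^2}.$$
It therefore has a unique maximizer and a positive maximum. Let $\kappa_0>0$ be the right side of (16). It remains to prove that, for every $v\in\mathcal V$ of period $P$,
$$\int_0^P\big(|g|\dot z^2-a\lambda^2z^2-\kappa_0\big)\,dt\le0 .\tag{B.2}$$

**Decomposition into strokes.** The Fejér means of $v$ belong to $\mathcal V$ and converge to $v$ in $L^2$. We may therefore assume that $v$ is a nonzero trigonometric polynomial. The zeros of $\dot z$ then divide a period into finitely many rising and falling *strokes*.

For each stroke, regard $E=\dot z^2/2$ as a function of the position $z$, and set it to zero outside the range of the stroke. This *profile* is Lipschitz, with $E'=\ddot z$ inside the range. Thus, almost everywhere,
$$\big|E'\pm\lambda\sqrt{2E}\big|\le1,\tag{B.3}$$
with the plus sign for rising strokes and the minus sign for falling ones. The contribution of the stroke to (B.2) is
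$$\int_{\{E>0\}}\Big(|g|\sqrt{2E}-\frac{a\lambda^2z^2+\kappa_0}{\sqrt{2E}}\Big)\,dz ,\tag{B.4}$$
and the integrand increases with $E>0$.

**Pairing the strokes.** At each position, sort the rising profiles as $E_1\ge E_2\ge\cdots$ and the falling profiles as $\tilde E_1\ge\tilde E_2\ge\cdots$, padding with zeros. Sorting leaves the sum of the contributions (B.4) unchanged. It also preserves (B.3), because a sorted profile is Lipschitz and almost everywhere shares its value and derivative with one of the original profiles.

Apart from the finitely many endpoints of strokes, a periodic motion crosses each position equally often upward and downward. Hence the sets $\{E_j>0\}$ and $\{\tilde E_j>0\}$ differ in only finitely many points. Their common closure is a finite union of disjoint intervals $[z_-,z_+]$. On each of these intervals, both profiles are positive almost everywhere and vanish at the ends. It suffices to show that their joint contribution on one such interval is nonpositive.

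**Comparison with a square wave.** Define $E_+$ and $E_-$ on $[z_-,z_+]$ by
$$E_+'=1-\lambda\sqrt{2E_+},\quad E_+(z_-)=0,\qquad\qquad E_-'=-1-\lambda\sqrt{2E_-},\quad E_-(z_+)=0 .$$
By (B.3), the difference $E_j-E_+$ decreases wherever it is positive, so $E_j\le E_+$. Next, put $\Psi(E)=\int_0^E(1+\lambda\sqrt{2\eta})^{-1}d\eta$. Then (B.3) gives $\Psi(E_j(z))\le z_+-z=\Psi(E_-(z))$, so $E_j\le E_-$.

Thus $E_j\le E^*:=\min(E_+,E_-)$. By reflection, $\tilde E_j(z)\le E^*(z_-+z_+-z)$. Replacing the two profiles by these bounds can only increase their contribution.

Since $E_+$ increases and $E_-$ decreases, $E^*$ is the profile of the classical fastest rest-to-rest motion from $z_-$ to $z_+$. This motion uses $v=1$ for a time $h_1$, and then $v=-1$ for a time $h_2$. The reflected stroke returns with $v=-1$ for a time $h_1$, and then $v=1$ for a time $h_2$.

Together, these strokes form a periodic motion driven by a symmetric square wave of half-period $h_1+h_2$. It differs from the zero-mean response by a constant, which can only increase $\langle z^2\rangle$. By the definition of $\kappa_0$, its contribution is nonpositive. This proves (B.2) and completes the proof of Theorem 3. ∎
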